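# A Sensitivity Example for Semidefinite Programs: Polygons with $2^{n^{2-o(1)}}$ Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Jarre proved that unique and strictly complementary solutions of strictly feasible linear semidefinite programs depend differentiably on the data. They contrasted this with a planar set, cut out by tangents of a circle, on which the solution jumps from vertex to vertex. We ask how much of this second behavior fits into a semidefinite program of order $n$. For every $M\ge3$, we construct an $M$-gon circumscribed about the circle that is the exact projection of the feasible set of a semidefinite program of order $(\log M)^{1/2+o(1)}$. The exponent $1/2$ is optimal by a lower bound of Fawzi and Safey El Din. They asked whether their bound can be raised to $\log M$ for polytopes, and our example shows that it cannot. Consequently, along a line of objective functions, the optimal set of a semidefinite program of order $n$ can be piecewise constant with $2^{n^{2-o(1)}}$ pieces.

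**Keywords:** Linear semidefinite program, sensitivity, polygon, positive semidefinite rank.

## 1 Introduction

We consider linear semidefinite programs whose optimal solutions respond to changes of the objective only by jumping, and we ask how many jumps there can be. Freund and Jarre [8] showed that, under Slater's condition, unique and strictly complementary solutions are differentiable functions of the data. They marked the limits of this result with two planar examples. The first is a set bounded by infinitely many tangents of the unit circle, whose points of contact accumulate geometrically. On this set, the solution jumps between vertices. The second is the disc, on which the solution moves smoothly.

The first set is not semialgebraic, so no semidefinite program describes it. Any polygon bounded by finitely many tangents does have such a description. The contrast between the examples is therefore quantitative: how many vertices can a polygon have if it is the projection of the feasible set of a semidefinite program of order $n$?

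For linear programs with $n$ inequalities, the answer is $2^{\Theta(n)}$. The upper bound comes from counting faces [9], and regular polygons attain it [2, 7]. For semidefinite programs, Fawzi and Safey El Din [4] proved the upper bound $2^{n^2}$, improving a bound in [10]; see [3] for recent work on upper bounds. In [4, Section 5], they ask whether a polytope with $M$ vertices requires order $\log M$, as in linear programming. The semidefinite descriptions of regular polygons in [5] have order $\Theta(\log M)$, and it is shown there that descriptions respecting the symmetry cannot be smaller. For general parametric semidefinite programs, the number of transition points is finite, but the optimal value may be nonlinear between them [11].

In this paper, we construct polygons with $2^{n^{2-o(1)}}$ vertices that have descriptions of order $n$. This answers the question of [4] in the negative, already in the plane. It also limits global versions of the sensitivity result of [8]. Even when the optimal set is piecewise constant, as it is for a linear program, the number of jumps need not be bounded by $2^{O(n)}$.

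Section 2 fixes the notation and states the known results that we use. Section 3 contains the theorem, its proof, and the consequence for sensitivity. Section 4 illustrates the scope of the method by two examples.

## 2 Notation and known results

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with scalar product $C\bullet X=\operatorname{trace}(CX)$. We write $X\succeq0$ if $X$ is positive semidefinite. A linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, a vector $b$, and matrices $C,\Delta C\in\mathcal S^n$ define, for $t\in\mathbb R$, the programs

$$(P_t)\qquad\text{minimize }\ (C+t\Delta C)\bullet X\quad\text{subject to}\quad\mathcal A(X)=b,\quad X\succeq0,$$

$$(D_t)\qquad\text{maximize }\ b^Ty\quad\text{subject to}\quad\mathcal A^*(y)+S=C+t\Delta C,\quad S\succeq0.$$

Slater's condition requires a feasible point with $X$, respectively $S$, positive definite.

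A *lift of order $n$* of a convex set is a representation of it as an affine image of a set $\{X\in\mathcal S^n:\mathcal A(X)=b,\ X\succeq0\}$. Suppose a polygon is given by affine inequalities $l_e(x)\ge0$, one for each edge $e$. Its *slack matrix* has the entries $l_e(v)$, where $v$ runs over the vertices.

The *psd rank* of a nonnegative matrix $K$ is the least $n$ for which
$$K(\sigma,\tau)=U_\sigma\bullet V_\tau$$
with positive semidefinite $U_\sigma,V_\tau\in\mathcal S^n$. It is unchanged by transposition and by positive scalings of rows and columns, and it does not increase on passing to a submatrix. Block diagonal factors show that it is subadditive. In particular, the psd rank of a block matrix is at most the sum of the psd ranks of its blocks.

We use three known results.

**(A)** A polygon has a lift of order $n$ if and only if its slack matrix has psd rank at most $n$ [10].

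**(B)** A compact convex set with nonempty interior and a lift of order $n$ has at most $2^{n^2}$ vertices, that is, points with a full-dimensional normal cone [4, Theorem 4].

**(C)** There is a constant $c_0$ such that, for every $Q\ge1$, some set $D\subseteq\{1,\dots,Q\}$ has at least $Q\exp(-c_0\sqrt{\log Q})$ elements and contains no nontrivial three-term arithmetic progression [1].

Logarithms are natural unless a base is shown. We write $\mathbf 1[\cdot]$ for the indicator of a statement, $\operatorname{Lip}f$ for the Lipschitz constant of $f$, and
$$d(x):=\min\{|x|,|x-1|\}.$$

## 3 A representation theorem

This section states and proves our result on lifts of polygons.

**Theorem 1** *There is an absolute constant $c$ such that, for every $M\ge3$, some $M$-gon with vertices on the parabola $\{(s,s^2):s\in\mathbb R\}$ has a lift of order*
$$n\le c\,\sqrt{\log M}\;\exp\big(c\sqrt{\log\log M}\big).\tag{1}$$
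*The same holds for some $M$-gon circumscribed about the unit circle.*

**Remark 1** By (B), every lift of a polytope with $M$ vertices has order at least $\sqrt{\log_2M}$. Hence the least possible order over all such polytopes is $(\log M)^{1/2+o(1)}$. To our knowledge, no family of polytopes with lifts of order $o(\log M)$ was known before, in any dimension.

**Remark 2** A polyhedron that projects onto one of these polygons has at least $\log_2M\ge n^{2-o(1)}$ facets [9]. A nearly quadratic gap between linear and semidefinite lifts was obtained in [6] for cyclic polytopes of growing dimension. Theorem 1 gives such a gap in dimension two.

**Remark 3** The arrangement of triples in Lemma 1 is that of Ruzsa and Szemerédi [13]. It is a known way to place many independent scalar products inside one matrix product. The grid in the proof of Theorem 1 is a Whitney-type subdivision. Splitting a polygon into well-separated classes was used for linear lifts in [12].

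The proof needs two lemmas. The first packs $R$ quadratic terms, with coefficients that may depend on the column, into matrices of order about $\sqrt R$.

**Lemma 1** *For each $R\ge2$ there is an integer $\nu(R)\le\sqrt R\,\exp(O(\sqrt{\log R}))$ with the following property. Let $(p_j,q_j)$ be at most $R$ pairs of real functions defined on the row indices $\sigma$ and the column indices $\tau$. Put*
$$\Delta p_j=p_j(\sigma)-p_j(\tau),\qquad \Delta q_j=q_j(\sigma)-q_j(\tau).$$
*Let the coefficients $\lambda_j$ all depend on $\tau$ only, or all on $\sigma$ only, and satisfy $\sum_j|\lambda_j|\le1$. Then the matrix with entries*
$$\sum_j\big((\Delta p_j)^2+(\Delta q_j)^2+2\lambda_j\,\Delta p_j\,\Delta q_j\big)\tag{2}$$
*has psd rank at most $\nu(R)$.*

**Proof.** By transposition, we may assume that the $\lambda_j$ depend on $\tau$. By (C), there are $Q\le\sqrt R\exp(O(\sqrt{\log R}))$ and a progression-free set $D\subseteq\{1,\dots,Q\}$ with $Q|D|\ge R$. Label the indices $j$ by distinct pairs $(i,e)\in\{1,\dots,Q\}\times D$.

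Define a matrix-valued function $W$ with $Q$ upper rows, $3Q$ lower rows, and $2Q$ columns. For $j=(i,e)$, put $p_j$ in upper row $i$ and $q_j$ in lower row $i+2e$, both in column $i+e$. Each of these positions determines $(i,e)$, so no position is used twice. All other entries are zero.Suppose upper row $i$ and lower row $i+2e$ both have an assigned position in some column. Its index is $i+e'=i+2e-e''$ with $e',e''\in D$, which forces $e'=e''=e$. Thus, in $\Delta W=W(\sigma)-W(\tau)$, the scalar product of these two rows is $\Delta p_j\Delta q_j$.

Let $B_\tau\in\mathcal S^{4Q}$ have unit diagonal, the entries $\lambda_j(\tau)$ in the two positions that couple the rows belonging to $j$, and zeros elsewhere. It is diagonally dominant, so $B_\tau\succeq0$. The sum (2) equals $\operatorname{trace}(B_\tau\,\Delta W\,\Delta W^T)=U_\sigma\bullet V_\tau$, where
$$U_\sigma=\begin{bmatrix}W(\sigma)\\ I\end{bmatrix}\begin{bmatrix}W(\sigma)\\ I\end{bmatrix}^T,\qquad V_\tau=\begin{bmatrix}I&-W(\tau)\end{bmatrix}^TB_\tau\begin{bmatrix}I&-W(\tau)\end{bmatrix}.$$
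These matrices are positive semidefinite and have order $\nu(R):=6Q$. $\square$

The second lemma concerns numbers whose digit expansions have widely separated scales. Let $\Sigma\subset\mathbb R$ be a set of at most four *digits*, including $0$ and $1$. Let $w$ be its diameter, let $h(\omega)$ be the distance from $\omega\in\Sigma$ to the nearest other digit, and put $h=\min_\omega h(\omega)$.

A word $\sigma\in\Sigma^L$ is *admissible* if any digit outside $\{0,1\}$ is followed only by zeros. It therefore has at most one such digit. We denote the position of that digit by $\ell(\sigma)$, and we set $\ell(\sigma)=L$ if there is none. For $\varepsilon>0$, the *value* of the word is
$$[\sigma]=\sum_{k=1}^L\varepsilon^k\sigma_k.$$
From now on, $\delta:=2^{-13}$.

**Lemma 2** *Let $\gamma\in\mathbb R$, and assume that*
$$\varepsilon Lw\le\delta h.\tag{3}$$
*Let $\sigma$ range over all admissible words, and let $\tau$ range over the admissible words with $|\gamma|\le\delta\,h(\tau_{\ell(\tau)})$. Then the matrix*
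$$K(\sigma,\tau)=([\sigma]-[\tau])^2+\gamma\,\varepsilon^{\ell(\tau)}([\sigma]-[\tau])$$
*is nonnegative and has psd rank at most $2\nu(3L)$.*

**Proof.** We write $2K$ as a sum of two matrices of the form (2). One has coefficients depending on the row, and the other has coefficients depending on the column.

*Step 1: one digit.* Let $\omega_0<\dots<\omega_r$ be the digits, so that $r\le3$. For $x,x'\in\Sigma$, define
$$\varphi_i(x)=(\omega_i-\omega_{i-1})\,\mathbf 1[x\ge\omega_i],\qquad H(x,x')=\sum_{i=1}^r(\varphi_i(x)-\varphi_i(x'))^2.$$
Thus $H(x,x')$ is the sum of the squared gaps between $x$ and $x'$, and $H(x,x')\le(x-x')^2$. Every function $f:\Sigma\to\mathbb R$ satisfies
$$f(x)-f(x')=\sum_{i=1}^r a_i\,(\varphi_i(x)-\varphi_i(x')),\qquad |a_i|\le\operatorname{Lip}f,\tag{4}$$
where $a_i$ is its slope between $\omega_{i-1}$ and $\omega_i$.

Put $\Psi(x,x')=H(x,x')/(x-x')$, with $\Psi(x,x)=0$. This function is $1$-Lipschitz in each variable. By antisymmetry, it suffices to move $x$ away from $x'$ across one gap, of length $g$ say. If initially $x=x'$, then $\Psi$ changes by $g$ in absolute value. If initially $|x-x'|=v>0$, the absolute change is
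$$\left|\frac{H+g^2}{v+g}-\frac Hv\right|=g\,\frac{|vg-H|}{v(v+g)}\le g,$$
because $0\le H\le v^2$.

Set $\kappa=1/48$ and $\theta=H(0,1)\le1$, and define
$$\Gamma(x,x')=(1-\kappa^2\theta)(x-x')^2+\kappa^2H(x,x'),\qquad \Phi(x,x')=\kappa^2\big(\theta(x-x')-\Psi(x,x')\big).$$
Then $(x-x')^2=\Gamma+(x-x')\Phi$. The function $\Phi$ is $2\kappa^2$-Lipschitz in each variable, and it vanishes on the diagonal and on $\{0,1\}^2$. Consequently,
$$|\Phi(x,x')|\le2\kappa^2\big(d(x)+d(x')\big).$$

Split $\Phi=F+F^*$ by setting
$$F(x,x')=\frac{d(x)\,\Phi(x,x')}{d(x)+d(x')},\qquad F^*(x,x')=\frac{d(x')\,\Phi(x,x')}{d(x)+d(x')},$$
with both equal to zero on $\{0,1\}^2$. We obtain
$$(x-x')^2=\Gamma(x,x')+(x-x')\big(F(x,x')+F^*(x,x')\big).\tag{5}$$

If $x\in\{0,1\}$, then $F(x,\cdot)=0$. Otherwise, $\operatorname{Lip}F(x,\cdot)\le4\kappa^2$. Indeed, with $d'=d(x)+d(x')$ and $d''=d(x)+d(x'')$,
$$F(x,x')-F(x,x'')=\frac{d(x)}{d'}\left(\big(\Phi(x,x')-\Phi(x,x'')\big)+\frac{\Phi(x,x'')}{d''}(d''-d')\right),$$
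and each of the two summands is at most $2\kappa^2|x'-x''|$ in absolute value. In the same way, $F^*(\cdot,x')$ vanishes for $x'\in\{0,1\}$ and is $4\kappa^2$-Lipschitz otherwise.

*Step 2: expansion by positions.* Write $\ell=\ell(\tau)$, $\Delta_k=\sigma_k-\tau_k$, and
$$u_k(\sigma)=\sum_{j>k}\varepsilon^{j-k}\sigma_j.$$
By (3), $\varepsilon\le1/2$, so $|u_k|\le2w\varepsilon$.

Let $\chi$ be the indicator of the digits $\omega\notin\{0,1\}$ with $|\gamma|\le\delta h(\omega)$. Then
$$\varepsilon^\ell\sum_{k>\ell}\varepsilon^k\Delta_k=\varepsilon^{2\ell}u_\ell(\sigma)=\sum_k\varepsilon^{2k}u_k(\sigma)\chi(\tau_k).$$
If $\tau$ is binary, all three expressions vanish. Otherwise, the identity holds because $\tau_k=0$ for $k>\ell$ and $\chi(\tau_k)=\mathbf 1[k=\ell]$. Expanding the square in $K$ now gives $K=\sum_k\varepsilon^{2k}K_k$, where
$$K_k=\Delta_k^2+\Delta_k\Big(2u_k(\sigma)-2u_k(\tau)+\gamma\varepsilon^{\ell-k}\mathbf 1[k\le\ell]\Big)+\gamma\,u_k(\sigma)\chi(\tau_k).$$

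Define functions on $\Sigma$ by $f_{k,\sigma}(\sigma_k)=0$, $g_{k,\tau}(\tau_k)=0$, and
$$\begin{aligned}
f_{k,\sigma}(x)&=F(\sigma_k,x)+u_k(\sigma)\Big(2+\frac{\gamma\chi(x)}{\sigma_k-x}\Big)&&(x\ne\sigma_k),\\
g_{k,\tau}(x)&=F^*(x,\tau_k)-2u_k(\tau)+\gamma\varepsilon^{\ell-k}\mathbf 1[k\le\ell]&&(x\ne\tau_k).
\end{aligned}$$
The first function depends only on the row, and the second only on the column. We have
$$K_k=\Gamma(\sigma_k,\tau_k)+\Delta_k\big(f_{k,\sigma}(\tau_k)+g_{k,\tau}(\sigma_k)\big).\tag{6}$$
For $\Delta_k\ne0$, this follows from (5). For $\Delta_k=0$, both sides vanish, since $\chi(\sigma_k)=1$ implies $u_k(\sigma)=0$.

*Step 3: size of the coefficients.* By admissibility, $F(\sigma_k,\cdot)$ is nonzero for at most one $k$. The remaining part of $f_{k,\sigma}$ has absolute value at most $(2+\delta)2w\varepsilon\le6w\varepsilon$. Its Lipschitz constant is therefore at most $12w\varepsilon/h\le12\delta/L$.

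Similarly, $F^*(\cdot,\tau_k)$ is nonzero for at most one $k$. The remaining part of $g_{k,\tau}$ is a multiple of $\mathbf 1[x\ne\tau_k]$, a function with Lipschitz constant $1/h(\tau_k)$. For $k\ne\ell$, the factor is at most $5w\varepsilon$ in absolute value. For $k=\ell$, the factor is $\gamma$, and $|\gamma|\le\delta h(\tau_\ell)$. Hence
$$\sum_k\operatorname{Lip}f_{k,\sigma}\le4\kappa^2+12\delta,\qquad\sum_k\operatorname{Lip}g_{k,\tau}\le4\kappa^2+6\delta.\tag{7}$$

Put $a=\sqrt{(1-\kappa^2\theta)/r}\ge1/2$. For $1\le k\le L$ and $1\le i\le r$, define
$$p_{ki}(\sigma)=a\,\varepsilon^k\sigma_k,\qquad q_{ki}(\sigma)=\kappa\,\varepsilon^k\varphi_i(\sigma_k).$$
Apply (4) to $f_{k,\sigma}$ and $g_{k,\tau}$, which vanish at $\sigma_k$ and $\tau_k$, respectively. Then (6) yields
$$K=\sum_{k,i}\Big((\Delta p_{ki})^2+(\Delta q_{ki})^2+\big(\lambda_{ki}(\sigma)+\lambda^*_{ki}(\tau)\big)\Delta p_{ki}\,\Delta q_{ki}\Big),$$
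where $|\lambda_{ki}|\le\operatorname{Lip}f_{k,\sigma}/(a\kappa)$ and $|\lambda^*_{ki}|\le\operatorname{Lip}g_{k,\tau}/(a\kappa)$. By (7), both $\sum|\lambda_{ki}|$ and $\sum|\lambda^*_{ki}|$ are at most
$$\frac6\kappa\,(4\kappa^2+12\delta)=\frac12+3456\,\delta<1.$$
Thus $2K$ is the sum of two matrices covered by Lemma 1 with $R=3L$. $\square$

We can now prove Theorem 1.

**Proof.** Let $N=\lceil\log_2M\rceil+1$, and set
$$\eta=\delta/8,\qquad\mu=\delta\eta,\qquad\rho=\Big(\frac{\mu}{3N}\Big)^2,\qquad\varepsilon=\rho^2.$$
A *cell* of a finite set of real numbers is the closed interval between two consecutive points.

*Step 1: the vertices.* Call $[-\rho,\rho]$ and $[1-\rho,1+\rho]$ the *holes*. Removing their interiors from $[-1/\rho,1/\rho]$ leaves three closed intervals. In each of them, start at the left endpoint and repeat the step $x\mapsto x+\mu d(x)$, shortening the last step so as to end at the right endpoint. Let $G$ consist of all the points obtained, together with $0$ and $1$.

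Four cells of $G$ lie in the holes. We call the other cells *ordinary*. Every ordinary cell $[\alpha,\beta]$ satisfies
$$\beta-\alpha\le\mu\,d(\alpha).\tag{8}$$
Moreover, $\rho\le d(x)\le1/\rho$ for all $x\in G\setminus\{0,1\}$.

The integral of $1/d$ is at least $\mu/2$ over each full step, and at most $6\log(1/\rho)$ over the three intervals. Therefore $|G|=O(\log N)$.

For $2\le k\le N$, define
$$Z_k=\Big\{\sum_{j=1}^{k-1}\varepsilon^j\sigma_j:\ \sigma_1=0,\ \sigma_j\in\{0,1\}\Big\},\qquad T=\bigcup_{k=2}^N\big(Z_k+\varepsilon^kG\big).$$
We call $k$ the *level*. Since $0,1\in G$, we have $|T|\ge2^{N-1}\ge M$.

For $\omega\in\{0,1\}$, the set $\omega+\varepsilon G$ lies in the hole around $\omega$ and contains its midpoint and both of its endpoints. So each new level subdivides exactly the holes of the preceding level. It follows that every cell of $T$ has the form
$$[s',s'']=z+\varepsilon^k[\alpha,\beta],\qquad z\in Z_k,\tag{9}$$
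where $[\alpha,\beta]$ is a cell of $G$ that is ordinary if $k<N$.

*Step 2: the blocks.* Consider the matrix with entries $(s-s')(s-s'')$, whose rows are the points $s\in T$ and whose columns are the cells $[s',s'']$ of $T$.

For each row, fix one representation $s=z+\varepsilon^k\xi$ with $z\in Z_k$ and $\xi\in G$. Group the rows by $\xi$, by the last digit $\sigma_{k-1}$ of $z$, and by whether $k=N$. Group the columns (9) by $[\alpha,\beta]$ and by the last digit of $z$. This gives at most $8|G|^2$ blocks.

Fix a block. For a number $\zeta$ chosen below, attach to the column (9) the point $s^\circ=z+\varepsilon^k\zeta$. Then
$$(s-s')(s-s'')=(s-s^\circ)^2+\varepsilon^k(2\zeta-\alpha-\beta)(s-s^\circ)+\varepsilon^{2k}(\zeta-\alpha)(\zeta-\beta).\tag{10}$$
We will always have $\zeta\notin(\alpha,\beta)$. The last term is then nonnegative and depends only on the column, so it has psd rank at most one. We show that Lemma 2 covers the sum of the first two terms.

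*Step 3: cells in the holes.* Suppose that $[\alpha,\beta]$ is not ordinary. Then all columns of the block have level $N$. We use Lemma 2 with $L=N-1$ and $\gamma=\varepsilon(2\zeta-\alpha-\beta)$. The word of a column is the binary word of its prefix $z$.

- If the rows have level $N$, take $\zeta=\xi$ and $\Sigma=\{0,1\}$. Then $s-s^\circ$ is the difference of the two prefixes. Here $w=h=1$ and $|\gamma|\le4\rho\le\delta$.
- If the rows have level below $N$, take $\zeta=0$ and $\Sigma=\{0,1,\xi\}$. Each $s$ is the value of an admissible word of length $N-1$. Here $h\ge\rho$, $w/h\le2/\rho$, and $|\gamma|\le3\varepsilon\le\delta h$.

In both cases, $\zeta\in G$, so $\zeta\notin(\alpha,\beta)$. Also, $\varepsilon Lw/h\le2N\rho\le\delta$. Hence Lemma 2 applies.

*Step 4: ordinary cells.* Suppose that $[\alpha,\beta]$ is ordinary. Let $d_+$ and $d_-$ be the largest and the smallest of the nonzero numbers among $1$, $d(\xi)$, and $d(\alpha)$. We first arrange that
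$$d_+/d_-\le\rho^{-3/2}.\tag{11}$$

If (11) fails, then one of $d(\xi),d(\alpha)$ exceeds $\rho^{-1/2}$, and the other lies in $[\rho,\rho^{1/2})$. Rewrite the rows or the columns, whichever have the larger value, at the preceding level:
$$z+\varepsilon^kx=(z-\varepsilon^{k-1}\omega)+\varepsilon^{k-1}(\omega+\varepsilon x).$$
Here $\omega$ is the last digit of $z$, which is the same for all of these rows or columns, and the new level $k-1$ is at least one. Rename $\omega+\varepsilon\xi$ as $\xi$, or $\omega+\varepsilon[\alpha,\beta]$ as $[\alpha,\beta]$.

For the rewritten digit $x\in\{\xi,\alpha\}$, we have
$$\rho^{3/2}\le\varepsilon d(x)\le\varepsilon|x|=d(\omega+\varepsilon x)\le\rho.$$
Thus (11) now holds, and (8) is preserved. The property $\xi\notin(\alpha,\beta)$ is preserved as well, because the rewritten point or cell lies in a hole, while the other one avoids the interiors of the holes.

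We now use Lemma 2 with $L=N$ and $\gamma=2\zeta-\alpha-\beta$.

- If $|\xi-\alpha|\ge\eta\,d(\alpha)$, take $\zeta=\alpha$ and $\Sigma=\{0,1,\xi,\alpha\}$. By (8),
$$|\gamma|=\beta-\alpha\le\delta\eta\,d(\alpha)\le\delta h(\alpha).$$
- If $|\xi-\alpha|<\eta\,d(\alpha)$, take $\zeta=\xi$ and $\Sigma=\{0,1,\xi\}$. Then $h(\xi)=d(\xi)\ge d(\alpha)/2>0$, and
$$|\gamma|\le(2\eta+\mu)\,d(\alpha)\le6\eta\,d(\xi)\le\delta h(\xi).$$

In both cases, $\zeta\notin\{0,1\}$ and $\zeta\notin(\alpha,\beta)$. The numbers $s$ and $s^\circ$ are values of admissible words $\sigma$ and $\tau$, where $\ell(\tau)$ is the level of the column and $\tau_{\ell(\tau)}=\zeta$. Finally, $w\le3d_+$ and $h\ge\eta d_-$, so (11) gives
$$\frac{\varepsilon Nw}{h}\le\frac{3N\rho^{1/2}}{\eta}=\delta.$$
Hence Lemma 2 applies again.

*Step 5: the polygons.* Summing over the blocks shows that the matrix of Step 2 has psd rank at most
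$$O(\log^2N)\,\sqrt N\exp\big(O(\sqrt{\log N})\big)=\sqrt N\exp\big(O(\sqrt{\log N})\big).$$
Let $s_1<\dots<s_M$ be consecutive points of $T$. The slack matrix of the polygon with vertices $(s_i,s_i^2)$ consists of a submatrix of this matrix and the single column $(s-s_1)(s_M-s)$. Now (A) gives (1).

For the circle, note that an affine change of the variable $s$ multiplies the slack matrix by a positive constant. We may thus assume $s_1<-1$, $s_2=0$, and $s_M>1$. The points
$$v_i=\Big(\frac{1-s_i^2}{1+s_i^2},\ \frac{2s_i}{1+s_i^2}\Big)$$
lie on the unit circle, and their convex hull contains the origin in its interior.

For any polynomial $q$ of degree at most two, $q(s_i)/(1+s_i^2)$ is an affine function of $v_i$. The slack matrix of this hull therefore differs from the previous one only by positive row scalings. The polar of the hull, $\{x:v_i^Tx\le1,\ 1\le i\le M\}$, is an $M$-gon circumscribed about the circle. Up to positive scalings, its slack matrix is the transpose of that of the hull. The second claim follows from (A). $\square$

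The following corollary restates the theorem in terms of the programs $(P_t)$ and $(D_t)$.

**Corollary 1** *For every $M\ge3$, there are data $\mathcal A,b,C,\Delta C$, of an order $n$ satisfying (1), with the following properties.*

1. *The feasible set of $(P_t)$ is bounded, and both $(P_t)$ and $(D_t)$ satisfy Slater's condition for all $t$.*
2. *There are $M-1$ breakpoints that divide $\mathbb R$ into $M$ open intervals, on each of which the optimal set of $(P_t)$ is constant. These $M$ optimal sets are pairwise disjoint.*
3. *The optimal value is piecewise linear with exactly $M$ pieces. No selection of optimal solutions of $(P_t)$ is continuous at a breakpoint.*

*Conversely, if a family $(P_t)$ of order $n$ has a nonempty bounded feasible set and a piecewise linear optimal value with $M$ pieces, then $M\le2^{n^2}$.*

**Proof.** Take the polygon on the parabola and a factorization $l_e(v)=U_v\bullet V_e$ whose order satisfies (1). After compressing all factors to the range of $\sum_eV_e$, we may assume that this sum is positive definite.

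As in [10], let $\mathcal F$ be the set of all $X\succeq0$ for which some $x\in\mathbb R^2$ satisfies $V_e\bullet X=l_e(x)$ for all $e$. This is an affine section of the semidefinite cone. The point $x=\pi(X)$ is unique and depends affinely on $X$. It lies in the polygon, and $\pi(U_v)=v$, so $\pi(\mathcal F)$ is the polygon. The set $\mathcal F$ is bounded because $\sum_eV_e\bullet X$ is bounded on it.

Restricting to the range of a matrix of maximal rank in $\mathcal F$ gives the primal Slater condition. Describe the resulting section by $\mathcal A(X)=b$. By boundedness, the kernel of $\mathcal A$ contains no nonzero positive semidefinite matrix. The range of $\mathcal A^*$ therefore contains a positive definite matrix, which gives the dual Slater condition for every objective.

Choose $C$ and $\Delta C$ to represent the linear parts of $\pi_2$ and $-2\pi_1$. Up to a term depending only on $t$, the objective at the vertex $(s_i,s_i^2)$ equals $(s_i-t)^2$. If $s_i$ is the unique point nearest to $t$, the optimal set is therefore $\mathcal F\cap\pi^{-1}(s_i,s_i^2)$. This proves 2 and 3, with breakpoints $(s_i+s_{i+1})/2$.

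For the converse, map the feasible set to the plane by $X\mapsto(C\bullet X,\Delta C\bullet X)$. If the image has empty interior, then $M\le2$. Otherwise, distinct linear pieces give distinct vertices of the image, and (B) applies. $\square$

## 4 Discussion

The set $T$ uses the device of [8, Example 1], namely cuts that accumulate geometrically. Here they accumulate toward the points of a Cantor set. The first example shows what the Cantor set contributes and why the further points are needed.

**Example 1** Take $\Sigma=\{0,1\}$ in Lemma 2. The expansion in its proof becomes
$$K=\sum_{k=1}^L\varepsilon^{2k}(\sigma_k-\tau_k)^2\Big(1+2(2\sigma_k-1)u_k(\sigma)+(2\tau_k-1)\big(2u_k(\tau)-\gamma\varepsilon^{L-k}\big)\Big).$$
This is a weighted Hamming distance. The row and the column each change the weights slightly, and Lemma 1 accommodates all of these changes in order $L^{1/2+o(1)}$.

With $\gamma=\pm\delta$, we obtain two supporting lines at each of $2^L$ points of the parabola. These lines certify corners, but they do not certify the long chords across the gaps of the Cantor set. The grid $G$ replaces each such chord by edges that are short compared with their distance from the Cantor set. The new vertices fall into only $O(\log N)$ classes, and within each class an edge inequality is a small correction of a square, as in (10). This makes the projection exactly a polygon.

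The separation of scales in (3) is essential to our argument.

**Example 2** The vertices of the regular $M$-gon have no such separation, and our proof gives nothing for it. The least order of its lifts lies between $\sqrt{\log_2M}$ and $O(\log M)$ by [4, 5]. We do not know whether it is $o(\log M)$.

Two other questions remain open. First, we do not know whether the factor $\exp(c\sqrt{\log\log M})$ in (1) can be removed. Second, Corollary 1 shows that the conclusion of [8, Theorem 1] fails at every breakpoint, but it does not assert uniqueness or strict complementarity between the breakpoints. We do not know whether these properties can be added at the same order.
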